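# Exactly Optimal Multi-tier Query Release under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who reports a categorical value under local differential privacy (LDP) may have to serve several analysts, each with its own privacy budget. Analysts who pool their reports should learn no more than their largest budget permits, yet each wants the error of the best single-tier mechanism. Wang et al. (2026) achieved this up to a factor of 171/11 in mean squared error. We determine the exact optimum. For every domain size $d$ and every list of $m$ budgets, we characterize the error vectors attainable by unbiased collusion-resistant mechanisms, and attain them with a *fractional Subset mechanism* computed from a linear program of polynomial size. The optimal factor never exceeds $9/8$, and it can exceed $1.026$ with only two analysts. For $d\ge4$, $m\ge2$ and budgets at most $\epsilon$, where $e^\epsilon\ge3$, the worst-case optimal factor is
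$$1+\Theta\big(\min\{1,\ e^{\epsilon}/d,\ e^{4\epsilon}/d^2,\ me^{2\epsilon}/d^2\}\big).$$
The proofs rest on a lossless reduction from multi-tier mechanisms to real-valued supermartingales.

## 1 Introduction

Counting how many users hold each of $d$ values is a basic task in local differential privacy. With one analyst its solution is known: the Subset mechanism, which reports a random subset biased towards the true value, has the smallest mean squared error among unbiased mechanisms [2–5]. Often, however, the same value goes to several recipients [1, 6]:

- *Several services on one device.* A personalization service may be allowed a sharper report than a telemetry service.
- *Several buyers of one record.* A data market may price each version by its accuracy.

Independent reports are unsafe here, because their budgets add up when the recipients collude. Splitting the largest budget into increments is safe but inaccurate. Wang et al. [1] therefore set two objectives.

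- **Privacy objective.** The reports of any coalition are jointly private at the largest budget in that coalition.
- **Utility objective.** Each analyst's error is within a small factor of the single-tier optimum for that analyst's budget.

Their mechanism builds a chain of Subset outputs at reference budgets and rounds each requested budget down to the chain. Their main utility theorem bounds the factor by $171/11\approx15.5$ [1, Theorem 5.3 and its proof]. A refined chain has a better bound [1, Theorem 5.4], which still tends to $7/3$ when $d$ is large and $e^\epsilon$ is slightly below $d$. We know of no better guarantee covering all budgets, and of no lower bound above 1 for arbitrary mechanisms.

Two obstacles stand in the way of the optimum:

- The optimal subset size changes with the budget, and optimal mechanisms for nearby budgets need not be post-processings of one another. A good design must spread the resulting loss over the tiers.
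- For a single tier, outputs can be refined until each has only two likelihood values [7, 8]. Refining a low tier may make the higher tiers impossible to complete, so this reduction does not carry over.

We address both by following one number, the smallest posterior probability of any input. Across the tiers of any collusion-resistant mechanism this number is a supermartingale, and it limits the accuracy of each tier. Our main step is the converse: the accuracy allowed by any such supermartingale is attained by an actual mechanism.

Our contributions are the following.

- *An exactly optimal mechanism.* We characterize the attainable error vectors for every $d$ and every budget list, and realize them in polynomial time (Theorem 4.4). In particular, we determine which lists can be served with no loss (Corollary 4.5).
- *A universal factor of $9/8$.* This replaces $171/11$. No unbiased collusion-resistant mechanism can guarantee $1.026$ (Theorem 5.1).
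- *The tight order of the loss.* We give matching upper and lower bounds in terms of the domain size, the largest budget and the number of tiers (Theorem 5.2).

Section 2 collects background, and Section 3 states the problem. Section 4 constructs the optimal mechanism, and Section 5 bounds its utility. Section 6 discusses related works, and Section 7 concludes. Proofs are in the appendices.

## 2 Preliminaries

**Notations.** Let $[d]=\{1,\dots,d\}$ with $d\ge2$. We write $e_x$ for the one-hot vector of $x$, $u=\mathbf 1/d$ for the uniform vector, and $\sigma=\|e_x-u\|^2=(d-1)/d$. Norms are Euclidean, and $y_+=\max\{y,0\}$. To a budget $\epsilon>0$ we attach
$$\rho=e^\epsilon,\qquad t=\frac d{\rho-1},\qquad \kappa=\frac d{\rho+1},\qquad c=\frac{\rho+1}{2\rho}.$$
The last three decrease as $\epsilon$ grows. We have $t=\tau(\kappa)$, where $\tau(y)=yd/(d-2y)$ and $\tau(d/2)=\infty$. A subscript $i$ refers to the budget $\epsilon_i$.

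### 2.1 Majorization

Let $\mathrm{top}_j(p)$ be the sum of the $j$ largest entries of $p$. A probability vector $q$ *majorizes* a probability vector $p$ if $\mathrm{top}_j(q)\ge\mathrm{top}_j(p)$ for all $j$.

**Lemma 2.1** (Hardy–Littlewood–Pólya and Birkhoff; see [9, Chapter 2]). *If $q$ majorizes $p$, there is a random permutation matrix $\Gamma$ with $\mathbb E[\Gamma]q=p$.*

For rational vectors, such a distribution can be found in polynomial time. One solves a linear program for the doubly stochastic matrix $\mathbb E[\Gamma]$ and takes its Birkhoff decomposition.

### 2.2 Local Differential Privacy

**Definition 2.2** ($\epsilon$-LDP). A mechanism $\mathcal M$ on $[d]$ is $\epsilon$-LDP if $\Pr[\mathcal M(x)\in B]\le e^\epsilon\Pr[\mathcal M(x')\in B]$ for all inputs $x,x'$ and all events $B$.

**The base mechanism.** The Subset mechanism [2, 3] of size $k$ outputs a $k$-subset of $[d]$. Subsets containing $x$ have weight $\rho$, and the others have weight 1. Its unbiased estimate of $e_x$ has mean squared error
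$$V(\epsilon,k)=\sigma\left(\frac{(d-1)(k+t)^2}{k(d-k)}-1\right).\tag{1}$$
This is the function $V$ of [1], written in terms of $t$. Let $V^*(\epsilon)=\min_{1\le k<d}V(\epsilon,k)$, and call the minimizers the *optimal sizes*.

## 3 Problem Formulation

We use the model of [1]. Given $x\in[d]$ and a list $L=(\epsilon_1>\dots>\epsilon_m)$ of positive budgets, a multi-tier mechanism produces results $r_1,\dots,r_m$. Analysts with equal budgets share a result.

**Privacy objectives.** Our lower bounds assume only the first property below. Our mechanism has both.

**Definition 3.1** (Collusion resistance). For every nonempty $S\subseteq[m]$, the tuple $(r_i)_{i\in S}$ is $(\max_{i\in S}\epsilon_i)$-LDP.

**Definition 3.2** (Advanced collusion resistance). Each $r_i$ is $\epsilon_i$-LDP, and the conditional law of $(r_{i+1},\dots,r_m)$ given $r_i$ does not depend on $x$.

By data processing, Definition 3.2 implies Definition 3.1 and also the divergence condition of [1, Definition 3.2].

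**Utility objectives.** Applying an estimator is post-processing, so we identify $r_i\in\mathbb R^d$ with analyst $i$'s estimate. As in the utility theorems of [1], estimates are unbiased: $\mathbb E[r_i\mid x]=e_x$. The error of tier $i$ is
$$\mathrm{Err}_i=\max_x\mathbb E\big[\|r_i-e_x\|^2\mid x\big].$$

**Definition 3.3** (Optimal utility-match factor). The factor $\alpha^*(d,L)$ is the infimum of $\max_i \mathrm{Err}_i/V^*(\epsilon_i)$ over all unbiased collusion-resistant mechanisms.

## 4 Multi-tier Fractional Subset Mechanism

### 4.1 A Framework via Posterior Floors

Under a uniform prior, a Subset output induces a posterior with $k$ high entries and $d-k$ low entries. We enlarge this family by allowing one intermediate entry.

**Definition 4.1** (Size, floor, profile and score). Fix $\epsilon$. For a real *size* $n\in[0,d]$, let $a=n-\lfloor n\rfloor$. Let $f_n=(1,\dots,1,a,0,\dots,0)\in\mathbb R^d$ have $\lfloor n\rfloor$ leading ones, with $f_d=\mathbf 1$. The *floor* of $n$ is
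$$z=\frac t{n+t}\in[1/\rho,1].$$
Its *profile* and *score* are
$$v(z)=\frac{f_n+tu}{n+t},\qquad J(z)=\frac{\|v(z)-u\|^2}{\sigma}=\frac{n(d-n)-d\,a(1-a)}{(d-1)(n+t)^2}.\tag{2}$$

At a given budget, size and floor determine each other. We write $J[n]$ for the score at size $n$. Floors of integer sizes are *knots*, and closed intervals between adjacent knots are *cells*. We also put
$$J^*=\max_zJ(z),\qquad J^\circ=\frac{(\rho-1)^2}{4\rho(d-1)},\qquad w=\frac{c-z}{1-c}=\frac{n-t(d-2n)/d}{n+t}.\tag{3}$$

**Lemma 4.2** (Properties of profiles; proof in Appendix A).

1. *The profile $v(z)$ is a probability vector with nonincreasing entries in $[z/d,\rho z/d]$. It majorizes every probability vector with entries in that interval.*
2. *On each cell, $v$ is affine in $z$ and $J$ is strictly convex in $z$.*
3. *The score is at most the concave parabola $J^\circ(1-w^2)$, with equality at the knots. More precisely,*
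$$\Delta:=1-\frac{J}{J^\circ}=w^2+\frac{4\rho z^2}{d}\,a(1-a).\tag{4}$$
4. *The offset $w$ vanishes at $n=\kappa$, satisfies $0<\partial w/\partial n\le2\rho/d$, and is nonincreasing in $t$ for fixed $n$.*
5. *The maximizers of $J$ are the knots of the optimal sizes, which lie in $\{\lfloor\kappa\rfloor,\lceil\kappa\rceil\}$. Moreover, $V^*=\sigma(1/J^*-1)$ and $J^*\le1/(4t)$.*

Our processes run from tier $m$ to tier 1, in the direction of increasing information.

**Definition 4.3** (Floor process). A floor process is a sequence $Z_m,\dots,Z_1$, adapted to a filtration $\mathcal F_m\subseteq\dots\subseteq\mathcal F_1$, such that
$$Z_i\in[1/\rho_i,1]\qquad\text{and}\qquad\mathbb E[Z_i\mid\mathcal F_{i+1}]\le Z_{i+1}.$$

**The linear program.** Let $G$ be the set of all knots of all tiers, so $|G|\le m(d+1)$. Let $G_i=G\cap[1/\rho_i,1]$. The variables are probability distributions $\mu_i$ on $G_i$ and, for $i<m$, couplings $\gamma_i$ of $\mu_{i+1}$ and $\mu_i$. Given error targets $E_1,\dots,E_m$, the constraints are
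$$\sum_{z'\in G_i}\gamma_i(z,z')\,\mathrm{top}_j(v_i(z'))\ge\mu_{i+1}(z)\,\mathrm{top}_j(v_{i+1}(z))\qquad(i<m,\ z\in G_{i+1},\ j\in[d]),\tag{5}$$
$$\bar J_i:=\sum_{z\in G_i}\mu_i(z)J_i(z)\ge\frac{\sigma}{\sigma+E_i}\qquad(i\in[m]).\tag{6}$$

A solution defines a Markov chain $Z_m,\dots,Z_1$. Put $\bar v_i(z)=\mathbb E[v_i(Z_i)\mid Z_{i+1}=z]$. Since all profiles are sorted, (5) says that $\bar v_i(z)$ majorizes $v_{i+1}(z)$. Lemma 2.1 then supplies the permutations in Step 1 below.

> **Algorithm 1: Multi-tier fractional Subset mechanism**
>
> **Input:** the true value $x$ and a solution of (5)–(6).
>
> 1. *Draw floors.* Draw $Z_m\sim\mu_m$. For $i=m-1,\dots,1$, given $Z_{i+1}=z$, draw $Z_i\sim\gamma_i(z,\cdot)/\mu_{i+1}(z)$. Independently, draw a permutation matrix $\Gamma_i$ from a law with $\mathbb E[\Gamma_i]\,\bar v_i(z)=v_{i+1}(z)$.
> 2. *Read the input once.* Draw $j\in[d]$ from the distribution $v_1(Z_1)$. Draw a uniform permutation matrix $\Pi_1$ subject to $\Pi_1e_j=e_x$.
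> 3. *Pass to lower tiers.* Set $\Pi_{i+1}=\Pi_i\Gamma_i^{-1}$ for $i=1,\dots,m-1$.
>
> **Output:** $r_i=u+\big(\Pi_iv_i(Z_i)-u\big)/\bar J_i$ for $i\in[m]$.

**Theorem 4.4** (Exact error region; proof in Appendix B). *For every $d$, $L$ and $E_1,\dots,E_m\in(0,\infty)$, the following are equivalent.*

- *(i) Some unbiased collusion-resistant mechanism has $\mathrm{Err}_i\le E_i$ for all $i$.*
- *(ii) Some floor process has $\mathbb EJ_i(Z_i)\ge\sigma/(\sigma+E_i)$ for all $i$.*
- *(iii) The linear program (5)–(6) is feasible.*

*Given a solution in (iii), Algorithm 1 is unbiased, has advanced collusion resistance, and satisfies $\mathrm{Err}_i=\sigma(1/\bar J_i-1)\le E_i$.*

Take $E_i=\alpha V^*(\epsilon_i)$. The solutions of (5) form a compact set, so Algorithm 1 attains $\alpha^*(d,L)$. The program has $O(m^3d^2)$ variables. For rational $e^{\epsilon_i}$, bisection on $\alpha$ therefore gives a mechanism with factor at most $\alpha^*+\eta$, in time polynomial in $m$, $d$, the input length and $\log(1/\eta)$. The theorem also shows that Definitions 3.1 and 3.2 have the same error region.

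### 4.2 Use Case: Lists with No Loss

**Corollary 4.5** (Proof in Appendix C). *We have $\alpha^*(d,L)=1$ if and only if there are optimal sizes $k_i$ for the budgets $\epsilon_i$ such that*
$$k_1(e^{\epsilon_1}-1)\ge k_2(e^{\epsilon_2}-1)\ge\dots\ge k_m(e^{\epsilon_m}-1).$$

**Remark 4.1.** Wang et al. observe that their operators cannot serve $L=(\ln6.4,\ln5)$ without loss when $d=10$. The optimal sizes there are 1 and 2, and $1\cdot5.4<2\cdot4$. By the corollary, every unbiased collusion-resistant mechanism has a loss on this list.

## 5 Utility of the Optimal Mechanism

By Theorem 4.4, both upper and lower bounds on $\alpha^*$ are questions about floor processes. If a tier has relative score deficit $\delta=1-\mathbb EJ/J^*$, the corresponding error ratio is
$$\frac{1/\mathbb EJ-1}{1/J^*-1}=1+\frac{\delta}{(1-\delta)(1-J^*)}.\tag{7}$$
Since $J^*\le J^\circ$, we always have $\delta\le\mathbb E\Delta$.

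### 5.1 A Universal Factor

We construct one floor process for all budgets at once, letting $t$ decrease from $\infty$ to 0. It uses three moves.

**Hold.** The size stays fixed, so the floor decreases. This corresponds to the rescale operator of [1].

**Slide.** The floor stays fixed, so the size decreases through fractional values.

**Decay.** An integer size $j$ at time $T$ drops to $j-1$ at a random time and then holds. The probability that it has not dropped by time $t\le T$ is
$$p_j(T,t)=\frac{j+t}{j+T}\Big(\frac tT\Big)^{j-1}.\tag{8}$$

For $d\ge4$, put $k_0=\max\{2,\lfloor(d-1)/2\rfloor\}$ and $T_k=(k+1)d/(d-2k)$. The times $\tau(k)$ correspond to the reference budgets $\ln(d/k-1)$ of [1]. The schedule has three stages.

1. *Small budgets.* Hold size $k_0$ until time $\tau(k_0)$.
2. *Middle budgets.* For $k=k_0-1,\dots,2$, let size $k+1$ decay from time $\tau(k+1)$ to time $T_k$. If it has not dropped, slide until time $\tau(k)$. The size is then $k$ in either case.
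3. *Large budgets.* Hold size 2 from time $\tau(2)$ to time $T_1$, and let it decay from then on.

**Theorem 5.1** (Universal utility bounds; proof in Appendix D). *For every $d\ge2$ and every list $L$,*
$$\alpha^*(d,L)\le9/8.$$
*For $L=\big(\ln(1+10d/11),\ \ln(1+10d/17)\big)$ and all sufficiently large $d$, we have $\alpha^*(d,L)>1.026$.*

### 5.2 Dependence on the Domain, the Budgets and the Number of Tiers

The loss is much smaller when every $e^{\epsilon_i}$ is well below $d$. Let $\bar\alpha(d,m,\epsilon)$ be the supremum of $\alpha^*(d,L)$ over lists of at most $m$ budgets, each at most $\epsilon$.

**Theorem 5.2** (Tight order of the loss; proof in Appendix E). *For $d\ge4$, $m\ge2$ and $e^\epsilon\ge3$, with absolute implied constants,*
$$\bar\alpha(d,m,\epsilon)-1=\Theta\left(\min\left\{1,\ \frac{e^\epsilon}d,\ \frac{e^{4\epsilon}}{d^2},\ \frac{me^{2\epsilon}}{d^2}\right\}\right).$$

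Thus the worst-case loss grows linearly in the number of tiers until it saturates. The saturated loss has three regimes.

| Largest budget | Order of the loss with arbitrarily many tiers |
|---|---|
| $3\le e^\epsilon\le d^{1/3}$ | $e^{4\epsilon}/d^2$ |
| $d^{1/3}\le e^\epsilon\le d$ | $e^\epsilon/d$ |
| $e^\epsilon\ge d$ | $1$ |

## 6 Related Works

**Single-tier mechanisms.** The Subset mechanism is due to Wang et al. [2] and Ye and Barg [3]. Its exact optimality is treated in [4, 5], and the case $m=1$ of Theorem 4.4 is that known fact. Kairouz, Oh and Viswanath [7] reduce single-tier design to a linear program over outputs with two likelihood values. Nam, Park and Lee [8] develop this reduction through the Blackwell order and symmetry. Our profiles allow a third likelihood value.

**Multi-tier release.** Coordinated releases are known for randomized response [10, 11] and for Laplace, Gaussian and other additive noise [6, 12]. These constructions preserve the distributions of a chosen base mechanism. Girgis et al. [13] obtain order-optimal multi-level distribution estimation for bounded budgets, with a focus on randomness. The closest work is [1], from which we take the model, the benchmark and the reference budgets of Section 5.1. Its results on noise addition in the curator model are separate from the question studied here.

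**Techniques.** Designing a signal through its posteriors and a concave envelope goes back to [14, 15]. Dynamic information design uses such envelopes recursively [16], and Schmutte and Yoder [17] apply the posterior approach to differential privacy. The mean of our floor is the Doeblin coefficient of the channel, whose monotonicity under post-processing is known [18]. The new step is that the floor alone, a single real variable, gives an exact relaxation of the multi-tier problem.

## 7 Conclusion

Multi-tier release of a categorical value under LDP reduces exactly to the choice of a real-valued supermartingale. The reduction gives an optimal unbiased mechanism for every domain and budget list, and lowers the universal utility factor from $171/11$ to $9/8$. It also identifies the order of the unavoidable loss. The numerical value of $\sup_{d,L}\alpha^*(d,L)$ remains open within $(1.026,\,1.125]$.

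## A Proof of Lemma 4.2

We use the identities
$$1-z=\frac n{n+t},\qquad \rho z=\frac{d+t}{n+t}.$$

**Part 1.** The ones of $f_n$ give entries $\rho z/d$, and its zeros give entries $z/d$. Any probability vector $p$ with entries between these values satisfies
$$\mathrm{top}_j(p)\le\min\{j\rho z/d,\ 1-(d-j)z/d\}.$$
The profile attains the first bound for $j\le n$ and the second for $j\ge n$.

**Part 2.** For $n\in[k,k+1]$, the profile has $k$ entries $\rho z/d$ and $d-k-1$ entries $z/d$. The remaining entry makes the sum 1. This map is affine and nonconstant, so its squared distance from $u$ is strictly convex.

**Part 3.** The first term of (2) equals $(1-z)(\rho z-1)/(d-1)=J^\circ(1-w^2)$. Dividing the second term by $J^\circ$ and using $\rho-1=d/t$ gives (4).

**Part 4.** We have $1+w=\frac{2n(d+t)}{d(n+t)}$. This equals 1 at $n=\kappa$, and its derivative in $n$ is $2\rho z^2/d$. It is nonincreasing in $t$ because $n\le d$.

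**Part 5.** By Part 2, $J$ is maximized only at knots. By Parts 3 and 4, the best knots have sizes adjacent to $\kappa$. Equation (1) reads $V(\epsilon,k)=\sigma(1/J[k]-1)$. Finally, $J[k]\le k/(k+t)^2\le1/(4t)$ for integers $k\ge1$. ∎

## B Proof of Theorem 4.4

### B.1 From (i) to (ii)

Draw the input $X$ uniformly. Let $\mathcal F_i$ be generated by $r_i,\dots,r_m$, and set
$$\pi_i=\mathbb E[e_X\mid\mathcal F_i],\qquad Z_i=d\min_x\pi_{i,x}.$$
The tuple $(r_i,\dots,r_m)$ is $\epsilon_i$-LDP, so almost surely the entries of $\pi_i$ lie in $[Z_i/d,\rho_iZ_i/d]$. In particular, $Z_i\in[1/\rho_i,1]$. The posteriors form a martingale and the minimum is concave, so $(Z_i)$ is a floor process.

By Lemma 4.2(1), Lemma 2.1 and convexity, $\|\pi_i-u\|^2\le\sigma J_i(Z_i)$. Unbiasedness gives
$$\sigma=\mathbb E\langle r_i-u,e_X-u\rangle=\mathbb E\langle r_i-u,\pi_i-u\rangle,\qquad \mathbb E\|r_i-u\|^2\le\sigma+E_i.$$
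By Cauchy–Schwarz, $\sigma^2\le(\sigma+E_i)\,\sigma\,\mathbb EJ_i(Z_i)$, which is (ii).

### B.2 From (ii) to (iii)

Let $\mathcal C$ be the compact convex set of vectors $(\bar J_i)_{i\in[m]}$ given by solutions of (5). We must show that the score vector of any floor process lies in the closed convex set $\mathcal C-\mathbb R^m_{\ge0}$. By separation and continuity in the weights, it is enough to prove
$$\sum_i\lambda_i\,\mathbb EJ_i(Z_i)\le\max_{\bar J\in\mathcal C}\sum_i\lambda_i\bar J_i\qquad\text{for all }\lambda_1,\dots,\lambda_m>0.\tag{9}$$

**Step 1: a bound for all floor processes.** Set $U_0=0$. For $i=1,\dots,m$, define on $[1/\rho_i,1]$
$$F_i=\lambda_iJ_i+U_{i-1},\qquad U_i(z)=\bar F_i(\min\{z,\zeta_i\}).$$
Here $\bar F_i$ is the least concave majorant of $F_i$, and $\zeta_i$ is the largest maximizer of $F_i$. The domains shrink as $i$ grows, so the recursion is well defined. Each $U_i$ is concave, nondecreasing and at least $F_i$.

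For any floor process, Jensen's inequality gives
$$\mathbb E[F_i(Z_i)\mid\mathcal F_{i+1}]\le U_i(Z_{i+1}).\tag{10}$$
Hence $\mathbb EF_{i+1}(Z_{i+1})\ge\lambda_{i+1}\mathbb EJ_{i+1}(Z_{i+1})+\mathbb EF_i(Z_i)$. Summing shows that the left side of (9) is at most $F_m(\zeta_m)$.

**Step 2: the envelopes touch at every knot.** Suppose $U_{i-1}$ is affine between consecutive points of $G$, as $U_0$ is. By Lemma 4.2(2), $F_i$ is strictly convex between consecutive points of $G_i$. Hence $\zeta_i\in G_i$, and $\bar F_i$ is the linear interpolation of $F_i$ on the contact set
$$C_i=\{z\in G_i:F_i(z)=\bar F_i(z)\}.$$
This set contains $\zeta_i$. It follows that $U_i$ is also affine between consecutive points of $G_i$, so these statements hold for all $i$.

The set $C_i$ also contains every knot of tier $i$. Indeed, by Lemma 4.2(3), the concave function $\lambda_iJ_i^\circ(1-w_i(z)^2)+U_{i-1}(z)$ lies above $F_i$ and agrees with it at those knots.

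**Step 3: the maximizers are compatible.** We claim that
$$\rho_{i+1}\zeta_{i+1}\le\rho_i\zeta_i.\tag{11}$$
Let $n$ be the size of $\zeta_i$ at tier $i$, and let $n'$ be the size of $\zeta_{i+1}$ at tier $i+1$. Suppose that $n>n'$.

At tier $i$, size $n'$ has a floor larger than $\zeta_i$. There $F_i$ is strictly smaller than at $\zeta_i$, while $U_{i-1}$ is no smaller. Thus $J_i[n]>J_i[n']$.

By (2), $(n+t)^2J[n]$ does not depend on $t$. The ratio $(n'+t)/(n+t)$ increases with $t$, and $t_{i+1}>t_i$. Therefore $J_{i+1}[n]>J_{i+1}[n']$.

At tier $i+1$, size $n$ has floor at least $\zeta_i$, where $U_i$ takes its maximum. So $F_{i+1}$ is strictly larger at size $n$ than at $\zeta_{i+1}$, a contradiction.

Hence $n\le n'$. Since $\rho z=(d+t)/(n+t)$ is nonincreasing in both $n$ and $t$, (11) follows.

**Step 4: a chain attaining the bound.** Start at $Z_m=\zeta_m$. Given $Z_{i+1}=z$, let $y=\min\{z,\zeta_i\}$. If $y\in C_i$, set $Z_i=y$. Otherwise let $Z_i$ take the two neighboring values in $C_i$, with mean $y$. Then $Z_i\le\zeta_i$, and (10) holds with equality. The weighted score of this chain is therefore $F_m(\zeta_m)$.

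It remains to check (5). By Step 2, the two neighbors lie in one cell of tier $i$, so $\bar v_i(z)=v_i(y)$. From $z\le\zeta_{i+1}$ and (11),
$$[z,\rho_{i+1}z]\subseteq[y,\rho_iy].$$
By Lemma 4.2(1), $v_i(y)$ majorizes $v_{i+1}(z)$. The chain thus satisfies (5), which proves (9).

### B.3 From (iii) to (i)

Let $\mathbb Q$ be the law of Algorithm 1 when $\Pi_1$ is instead uniform and independent of Step 1. Under $\mathbb Q$, every $\Pi_i$ is uniform and independent of Step 1. Write $\pi_i=\Pi_iv_i(Z_i)$. Let $\mathcal G_i$ be generated by $\Pi_m$ and by all $Z_l$ and $\Gamma_l$ with $l\ge i$. Since $\Pi_i=\Pi_{i+1}\Gamma_i$,
$$\mathbb E_{\mathbb Q}[\pi_i\mid\mathcal G_{i+1}]=\Pi_{i+1}\,\mathbb E[\Gamma_i\mid Z_{i+1}]\,\bar v_i(Z_{i+1})=\pi_{i+1}.$$

**Privacy.** On input $x$, Step 2 selects a given matrix $\Pi$ with probability $(\Pi v_1(Z_1))_x/(d-1)!$. The true law therefore has density $d\pi_{1,x}$ with respect to $\mathbb Q$. By the martingale identity, its density on $\mathcal G_i$ is $d\pi_{i,x}$.

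These densities differ between inputs by a factor of at most $\rho_i$, so $(r_i,\dots,r_m)$ is $\epsilon_i$-LDP. They are also functions of $r_i$, so they cancel when we condition on $r_i$. This proves advanced collusion resistance.

**Utility.** Under $\mathbb Q$, the vector $\pi_i-u$ is exchangeable, has coordinate sum zero, and has expected squared norm $\sigma\bar J_i$. Its mean is therefore zero, and its covariance is $\frac{\bar J_i}d\big(I-\frac1d\mathbf 1\mathbf 1^{\mathsf T}\big)$. Consequently
$$\mathbb E[\pi_i-u\mid x]=d\,\mathbb E_{\mathbb Q}[\pi_{i,x}(\pi_i-u)]=\bar J_i(e_x-u),$$
so $r_i$ is unbiased. The law of $Z_i$ does not depend on $x$, so $\mathbb E[\|r_i-u\|^2\mid x]=\sigma/\bar J_i$. Subtracting $\|e_x-u\|^2=\sigma$ gives the stated error. ∎

## C Proof of Corollary 4.5

By Theorem 4.4 and Lemma 4.2(5), $\alpha^*=1$ exactly when some floor process is supported on the knots of optimal sizes. The knot of size $k$ at tier $i$ is $d/(d+k(\rho_i-1))$. The stated condition therefore says that optimal knots can be chosen with $z_m\ge\dots\ge z_1$.

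Such a choice is a deterministic floor process. Conversely, every floor process has $\Pr[Z_i\le Z_{i+1}\mid\mathcal F_{i+1}]>0$ almost surely. It therefore follows a nonincreasing path with positive probability. ∎

## D Proof of Theorem 5.1

### D.1 Upper Bound

For $d\le3$, size 1 is optimal at every budget, and Corollary 4.5 gives $\alpha^*=1$. Let $d\ge4$, and use the schedule of Section 5.1.

**The schedule gives a floor process.** Hold and Slide never increase the floor. The survival probabilities (8) multiply over consecutive intervals, so it suffices to check Decay from size $j$ at an arbitrary time $T$. With $p=p_j(T,t)$, we need
$$p\,\frac t{j+t}+(1-p)\frac t{j-1+t}\le\frac T{j+T}.$$
After clearing denominators and setting $s=t/T$, this becomes $js-s^j\le j-1$, which is Bernoulli's inequality. Sampling the schedule at $t_m>\dots>t_1$ thus gives a floor process for any list.

**The required deficit.** By (7), the ratio at time $t$ is at most $9/8$ whenever
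$$\delta\le\frac{1-J^*}{9-J^*}.\tag{12}$$
Since $J^*\le1/(4t)$, the right side is at least $3/35$ for $t\ge1$, at least $7/71$ for $t\ge2$, and at least $25/249$ for $t\ge7/3$. We consider four ranges of $t$.

**Case 1: $t\ge\tau(k_0)$.** This case arises only for $d\ge5$, and the size is $k_0$. For odd $d$ this size is optimal. For even $d$, the only competitor is $k_0+1=d/2$. The expression $(d-1)(k+t)^2-k(d-k)$ increases with $k\ge1$, so (1) gives
$$\frac{V(\epsilon,k_0)}{V(\epsilon,k_0+1)}\le\frac{d^2}{d^2-4}\le\frac98.$$

In Cases 2 and 3 we have $k\ge2$, $d\ge2k+3$ and $t\ge2$. Put $y=1/(d-k)\le1/5$.

**Case 2: $T_k\le t\le\tau(k+1)$.** The size is $k$ or $k+1$. By monotonicity of $w$ in $t$, size $k+1$ has $0\le w\le y$, and size $k$ has
$$|w|\le\frac{1}{2k+1-2k(k+1)/d}.$$
The last bound is at most $7/23$ for $k=2$ and at most $1/(k+1)\le1/4$ for $k\ge3$. Hence $\delta\le\mathbb E\Delta\le49/529<7/71$.

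**Case 3: $\tau(k)\le t<T_k$.** Write $n=t(d-2k)/d=k+a$ with $0\le a<1$. The size is $n$ with probability $q$ and $k$ otherwise, where by (8)
$$q=\frac1{1-y}\Big(1-\frac2{d-2k}\Big)^{k+1}\le(1-y)^{2k+1}\le e^{-(2k+1)y}.\tag{13}$$

Let $A=a(1-a)/n$. At size $n$ we have $z=d/(2(d-k))$, $w=ay$ and $\rho=(d-k+a)/n$. By (4), (13) and $(k+1)/(2k+1)\le3/5$,
$$\Delta=a^2y^2+A(1+ky)(1+ay)\le a^2y^2+Ae^{(k+1)y}\le a^2y^2+Aq^{-3/5}.$$
At size $k$ we have $w=-a/(k+t)$, so $\Delta\le a^2/(4+a)^2\le a/25$.

Equation (13) also gives $qy\le\frac15q\ln(1/q)\le\frac15(1-q)$, so $qy^2\le(1-q)/25$. Using $q^{2/5}\le q+\frac35(1-q)$, we obtain
$$\mathbb E\Delta\le qA+(1-q)H,\qquad H=\frac35A+\frac{a^2+a}{25}.$$
Since $a^2+a=2a-nA\le2a-2A$ and $A\le a(1-a)/(2+a)$,
$$H\le\frac{13A+2a}{25}\le\frac{a(17-11a)}{25(2+a)}<0.098<\frac7{71}.$$
The bound $0.098$ holds because $11a^2-14.55a+4.9$ has negative discriminant.

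If $k\ge3$, then $A\le1/12$. If $k=2$, then $A=5-n-6/n$, which is at most $2/21$ outside $n\in[7/3,8/3]$. Both bounds are below $7/71$, so (12) holds in these subcases.

There remains $k=2$ with $n\in[7/3,8/3]$. Here $A\le5-2\sqrt6<0.1011$, so $\mathbb E\Delta<0.1011$. Since $d\ge7$, we have $7/3\le t\le7$. The optimal size is 2 or 3. By (3), these sizes have
$$|w|=\frac a{2+t}\qquad\text{and}\qquad|w|\ge\frac{1-a}{3+t},$$
respectively, and both values are at least $1/30$. Thus $J^*\le\frac{899}{900}J^\circ$, and
$$\delta\le1-0.8989\cdot\frac{900}{899}<0.1002<\frac{25}{249}.$$

**Case 4: $t\le\tau(2)$.** The optimal size is 1 or 2. Put $T=T_1=2d/(d-2)$. The schedule has size 2 with probability
$$p=\min\Big\{1,\frac{t(t+2)}{T(T+2)}\Big\},$$
and size 1 otherwise.

*(I) Size 2 is optimal.* There is no loss if $t\ge T$. Otherwise $1<\tau(1)=T/2\le t<T$. Then $p\ge1/4$, and size 1 has $|w|\le1/(1+T)\le1/3$. Hence $\delta\le\frac34\cdot\frac19<\frac3{35}$.

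*(II) Size 1 is optimal.* Then $1-J^*=t(t+2)/(1+t)^2$. Put
$$\beta=\frac{2(d-2)}{d-1}\ge\frac43,\qquad\omega=\sqrt\beta\,\frac{1+t}{2+t},$$
so that $\omega^2=J[2]/J[1]\le1$ and $1+t=\omega/(\sqrt\beta-\omega)$. For $d\ge4$,
$$T(T+2)=\frac{8d(d-1)}{(d-2)^2}\ge\frac{8(d-1)}{d-3}=\frac8{\beta-1}.$$
Since $\delta=p(1-\omega^2)$,
$$\frac\delta{1-J^*}\le\frac{(\beta-1)\omega^2(1-\omega^2)}{8(\sqrt\beta-\omega)^2}=\frac{\omega^2}8\left(1-\Big(\frac{\sqrt\beta\,\omega-1}{\sqrt\beta-\omega}\Big)^2\right).$$

If $\omega^2\le8/9$, this is at most $1/9$. Otherwise $\omega>0.94$ and $\sqrt\beta>1.15$, so $\sqrt\beta(3\omega-1)+\omega>3$. The inner fraction then exceeds $1/3$, and the expression is again at most $1/9$. Thus $\delta\le(1-J^*)/9$, which implies (12).

In every case the ratio (7) is at most $9/8$, and Theorem 4.4 gives $\alpha^*\le9/8$.

### D.2 Lower Bound

The stated list has $t_1=1.1$ and $t_2=1.7$. Write $M=1-z=n/(n+t)$. Since $\|f_n\|^2\le n^2$,
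$$J=\frac{d\|f_n\|^2-n^2}{(d-1)(n+t)^2}\le\tilde J:=\frac{\lfloor n\rfloor+a^2}{(n+t)^2}.$$
The function $\tilde J$ is convex on each cell, because $f_n/(n+t)$ is affine in $M$ there. At the knots it equals the concave function $M(1-M)/t$. Hence it lies below the linear interpolation of its knot values, and this interpolation is concave.

**Tier 1.** The maximum $100/441$ occurs at size 1, where $M=10/21$. Size 2 has $M=20/31$ and value $200/961$. The slope between these points is below $-0.11$, so
$$J_1\le\frac{100}{441}-0.11\Big(M-\frac{10}{21}\Big)_+.$$

**Tier 2.** Size 1 has $M=10/27$ and value $100/729$. The point $M=10/21$ has size $17/11$ and value $15700/127449<100/729$. By convexity on cells, $\tilde J_2\le100/729$ for all $M\le10/21$. The maximum $200/1369$ occurs at size 2, where $M=20/37$, and
$$\frac{200/1369-100/729}{20/37-10/21}<0.139.$$
Convexity on $[10/21,20/37]$ now gives
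$$J_2\le\frac{100}{729}+0.139\Big(M-\frac{10}{21}\Big)_+.$$

**Combining the tiers.** For a floor process, Jensen's inequality gives $\mathbb E(M_1-10/21)_+\ge\mathbb E(M_2-10/21)_+$. Therefore
$$0.139\,\mathbb EJ_1+0.11\,\mathbb EJ_2\le0.139\cdot\frac{100}{441}+0.11\cdot\frac{100}{729}<0.046609.$$

A factor of $1.026$ requires $\mathbb EJ_i\ge\big(1+1.026(1/J_i^*-1)\big)^{-1}$. As $d\to\infty$, the quantities $1/J_i^*-1$ tend to $3.41$ and $5.845$. The required weighted sum thus tends to
$$\frac{0.139}{4.49866}+\frac{0.11}{6.99697}>0.046619.$$
For large $d$ the factor $1.026$ is therefore infeasible. Since $\alpha^*$ is attained, $\alpha^*>1.026$. ∎

## E Proof of Theorem 5.2

In this appendix, $\rho,t,\kappa,c$ without subscripts refer to the upper limit $\epsilon$. We may assume $3\le\rho\le d$. For $\rho>d$ the claimed order is 1, and it follows from Theorem 5.1 and the lower bound at $\rho=d$. Under this assumption,
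$$t>1,\qquad \frac1t\le\frac\rho d\le\frac3{2t}.$$

### E.1 Upper Bounds

Suppose a floor process has $\mathbb E\Delta_i\le\xi$ at every tier. If $\xi\le1/2$, then (7) and $J_i^*\le1/4$ give $\alpha^*\le1+3\xi$. If $\xi>1/2$, the same bound follows from Theorem 5.1. We give three processes.

**The bound $\rho/d$.** Take $Z_i=c_i$. This is a floor process with $w_i=0$, so (4) gives $\Delta_i\le\rho/d$.

**The bound $m\rho^2/d^2$.** Put $w_{m+1}=0$. Given $w_{i+1}$, round it without bias to the adjacent values of $w$ at the knots of tier $i$, and call the result $w_i$. These knot values run from $-1$ to 1, with gaps of at most $2\rho/d$. Each rounding thus adds variance at most $\rho^2/d^2$, and
$$\mathbb E\Delta_i=\mathbb Ew_i^2\le m\rho^2/d^2.$$
The floors $Z_i=1-(1-c_i)(1+w_i)$ form a floor process, because $(w_i)$ is a martingale and $1-c_i\ge1-c_{i+1}$.

**The bound $\rho^4/d^2$.** Let $\kappa'$ decrease at unit speed from $\kappa_m$ to $\kappa_1$, with associated parameters $t'$ and $\rho'\le\rho$. Put $\theta=1/\rho$. Start with the integer size $K=\lceil\kappa_m\rceil$, and let $Q=K-\kappa'$. Whenever $Q\ge1$, let $K$ drop by one at rate $1+2\theta$. Thus $Q\ge0$ throughout.

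Since $\tau'(\kappa')=(t'/\kappa')^2$, the drift of the floor $t'/(K+t')$ while jumps are active is
$$-\frac{K\,(t'/\kappa')^2}{(K+t')^2}+\frac{(1+2\theta)\,t'}{(K+t')(K-1+t')}.$$
It is nonpositive because
$$\frac{K(K-1+t')}{K+t'}\ge K-1\ge\kappa',\qquad\frac{t'}{\kappa'}=\frac{\rho'+1}{\rho'-1}\ge1+2\theta.$$
When jumps are inactive, the floor decreases. Sampling at the tiers therefore gives a floor process.

Let $\Phi=e^{\theta Q}-\theta Q$. For $Q<1$, its drift is $\theta(e^{\theta Q}-1)\le2\theta^2$, and $e^{\theta Q}\le2$. For $Q\ge1$, the inequality $(1+2\theta)(1-e^{-\theta})\ge\theta+\theta^2$ bounds its drift by $2\theta^2-\theta^2e^{\theta Q}$. In both cases the drift is at most $\theta^2(4-\Phi)$.

Initially $\Phi\le4$, so $\mathbb E\Phi\le4$ at all times. Since $\Phi\ge1+\theta^2Q^2/2$, we get $\mathbb EQ^2\le6\rho^2$. By Lemma 4.2(4),
$$\mathbb E\Delta_i\le(2\rho/d)^2\cdot6\rho^2=24\rho^4/d^2.$$

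### E.2 Two Tiers Force a Loss of $\Omega(\rho^2/d^2)$

**Case 1: $4\le d<36$.** Let $k=\lfloor d/2\rfloor-1$. By (1), the optimal size changes from $k+1$ to $k$ at the budget $\epsilon'$ with
$$e^{2\epsilon'}=\frac{(d-k)(d-k-1)}{k(k+1)}\in(1,6].$$
Thus $\epsilon'<\epsilon$. Two budgets close to $\epsilon'$, one on each side, violate the condition of Corollary 4.5. There are finitely many such $d$, so the loss is at least an absolute positive constant.

**Case 2: $d\ge36$.** Let $k=\lceil\kappa\rceil+1=O(d/\rho)$. Since $\kappa\le d/4$, we have $k+1\le d/3$.

As a function of the time $t'$, the quantity $\ln(J[k+1]/J[k])$ has derivative $2/((k+t')(k+1+t'))$. It vanishes at some $t_*\in(\tau(k),\tau(k+1))$. Since $\tau'\ge1$,
$$\max\{k,t+1\}\le t_*\le3(k+1).$$
Take $t_1=t_*-1/8$ and $t_2=t_*+1/8$. Both budgets are at most $\epsilon$, and
$$J_1[k+1]\le\big(1-\Omega(k^{-2})\big)J_1[k],\qquad J_2[k]\le\big(1-\Omega(k^{-2})\big)J_2[k+1].\tag{14}$$

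Let $\hat J_i$ interpolate the knot values of $J_i$ linearly in $z$. By Lemma 4.2, it is concave and at least $J_i$. At size $k+a$, it puts weight at least $a$ on knot $k+1$ and at least $(1-a)/2$ on knot $k$. By (14), $\hat J_2$ increases with size on $[0,k+1]$, and $\hat J_1$ decreases with size on $[k,d]$.

Fix a floor process, and let $B$ be the event that its size at tier 2 is at most $k+3/4$. On $B$,
$$J_2(Z_2)\le\big(1-\Omega(k^{-2})\big)J_2^*.$$
Outside $B$, the floor $Z_2$, read at tier 1, has size at least
$$\Big(k+\frac34\Big)\frac{t_1}{t_2}\ge\Big(k+\frac34\Big)\Big(1-\frac1{4k}\Big)\ge k+\frac5{16}.$$
The function $U(z)=\max_{z'\le z}\hat J_1(z')$ is concave and nondecreasing. Hence, outside $B$,
$$\mathbb E[J_1(Z_1)\mid\mathcal F_2]\le U(Z_2)\le\big(1-\Omega(k^{-2})\big)J_1^*.$$

Either $B$ or its complement has probability at least $1/2$. Some tier therefore has $\delta=\Omega(k^{-2})$, and (7) gives a loss of $\Omega(\rho^2/d^2)$.

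### E.3 The Loss Accumulates over Tiers

Put $b=10^{-6}$ and $s=\lfloor\min\{m,\,bt,\,b\rho^2\}\rfloor$. If $s<5/b$, the order claimed in the theorem is $O(\rho^2/d^2)$, and Appendix E.2 suffices. Assume $s\ge5/b$. It is then enough to prove a loss of $\Omega(s/t^2)$.

Use $s$ tiers with $t_i=t+(i-1)/2\le3t/2$. Let their optimal factor be $1+\eta$, and take a floor process attaining it. Then $\mathbb EJ_i\ge J_i^*/(1+\eta)$. The integer size nearest $\kappa_i$ has $|w|\le\rho/d$, so $J_i^*\ge(1-\rho^2/d^2)J_i^\circ$. Therefore
$$\mathbb E\Delta_i\le\eta+\frac9{4t^2}.$$
Suppose, for a contradiction, that the right side is at most $\nu:=bs/t^2$.

**The floors stay near one value.** Let $Y_i=Z_i-c$. We have $(Z_i-c_i)^2\le\Delta_i/4$ and $|c_i-c|\le s/(4d)$. Since $s\le b\rho^2$,
$$\mathbb EY_i^2\le\frac\nu2+\frac{s^2}{8d^2}\le\frac\nu2+\frac{9\nu}{32}\le\nu.$$
Let $h=4\sqrt\nu\le4b$. Then $\Pr[|Y_i|>h]\le1/16$. Since $c\in(1/2,2/3]$, the event $|Y_i|\le h$ implies $Z_i\in[0.45,0.72]$.

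**The sizes stay near integers.** Call tier $i$ *good* if $|Y_i|\le h$ and its size is within $1/20$ of an integer. If only the first condition holds, then (4) and $\rho_i/d\ge1/t_i$ give $\Delta_i\ge1/(40t)$. This has probability at most $40t\nu\le40b^2<1/16$. Two consecutive tiers are therefore both good with probability at least $3/4$.

**Good tiers force the floor to move.** Suppose tiers $i$ and $i+1$ are good. The sizes of the floor $Z_{i+1}$ at these two tiers differ by
$$\frac{1-Z_{i+1}}{2Z_{i+1}}\in[0.19,0.62].$$
Its size at tier $i$ is thus at least $0.14$ from every integer, and so at least $0.09$ from the size of $Z_i$. On $[0.45,0.72]$, the size at tier $i$ is a Lipschitz function of the floor with constant $t_i/0.45^2<7.5t$. Hence
$$|Y_i-Y_{i+1}|\ge\frac1{100t}.$$

**Summing the moves.** The function $\psi(y)=(h-y)_+^2$ is convex and nonincreasing. The remainder
$$\psi(Y_i)-\psi(Y_{i+1})-\psi'(Y_{i+1})(Y_i-Y_{i+1})$$
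is nonnegative, and it equals $(Y_i-Y_{i+1})^2$ when both tiers are good. Also $\mathbb E[\psi'(Y_{i+1})(Y_i-Y_{i+1})]\ge0$, because $\psi'\le0$ and $Y$ is a supermartingale. Summing over $i<s$ gives
$$\frac34\cdot\frac{s-1}{10^4t^2}\le\mathbb E\psi(Y_1)\le2h^2+2\nu=\frac{34bs}{t^2}.$$
This is false for $b=10^{-6}$ and $s\ge2$.

Thus $\eta+9/(4t^2)>bs/t^2$. Since $bs\ge5$, we conclude that $\eta>bs/(2t^2)$. ∎

## F Discussions

**Scope of the optimality claims.** The lower bounds cover arbitrary output spaces and arbitrary dependence between tiers. They concern the mean squared error of estimates that are unbiased for each user. We make no claim about biased estimators or other losses.

**Lists not known in advance.** The schedule of Section 5.1 does not depend on the list. The linear program and the exact optimum do, and Algorithm 1 assumes that the list is given beforehand.

**The remaining constants.** Algorithm 1 attains $\alpha^*(d,L)$ on every instance, so any sharper analysis of floor processes improves its guarantee without changing the mechanism. We have not optimized the constants in Theorem 5.2, and that theorem does not give the tight order when $e^\epsilon<3$.
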